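\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\yo}{y^{(0)}}

\begin{document}

\title{A Continued Fraction Method for M-Tensor Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study M-tensor equations in the variable $y=x^{[m-1]}$ and show that Newton's step is the first convergent of a Stieltjes continued fraction whose value is the largest nonnegative solution. This leads to a monotone method that factorizes one Jacobian and needs no line search. Suppose that the constant term is nonnegative, that a positive solution exists, and that the initial point is a supersolution exceeding it by a factor of at most $K$. We prove that the relative error of the $k$th iterate is at most $4\gamma^{k+1}$, where
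\[
\gamma=\frac{\sqrt{1+\mathrm eK\ln K}-1}{\sqrt{1+\mathrm eK\ln K}+1},
\]
whatever the order, the dimension and the entries of the tensor. This factor is optimal for the data that the method uses. Restarting gives globally and monotonically convergent methods of every order. For positive constant terms, we obtain a similar method that starts from any small positive vector.
\end{abstract}

{\bf AMS} 65H10, 15A69, 41A21

\section{Introduction}

We consider the tensor equation
\begin{equation}\label{eq:teq}
\A x^{m-1}-b=0,
\end{equation}
where $\A=(a_{i_1\ldots i_m})$ is a real tensor of order $m\ge2$ and dimension $n$, $b\in\R^n$, and
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
Inequalities between vectors are componentwise. We write $x\circ y$ for the componentwise product, $x^{[\alpha]}$ for the componentwise power and $\mathbf 1$ for the vector of ones. The symbol $\mathrm e$ denotes Euler's number.

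Throughout, $\A$ is a strong M-tensor. This means that $\A=\alpha\mathcal I-\B$, where $\mathcal I$ is the identity tensor, $\B\ge0$, and $\alpha$ exceeds the spectral radius $\rho(\B)$. We then call (\ref{eq:teq}) an M-Teq. The following facts are known.

\begin{theorem}\label{th:known}
Let $\A$ be a strong M-tensor.
\begin{itemize}
\item {\rm(\cite{DQW})} Some $x>0$ satisfies $\A x^{m-1}>0$.
\item {\rm(\cite{DW})} For $b>0$, the M-Teq has exactly one positive solution.
\item {\rm(\cite{LGW})} If the M-Teq has a nonnegative solution, then it has a largest one.
\end{itemize}
\end{theorem}

Two kinds of methods are relevant here. Splitting methods \cite{DW,Guo,LGW,LLV} solve linear systems with a fixed matrix. They converge monotonically from suitable initial points, but their convergence factor depends on the tensor and can be exponentially close to one (see Section \ref{sec:ex}). The homotopy method \cite{Han} and the Newton methods \cite{HLQZ,LGX,LXG} need a new Jacobian at each step. These Newton methods rely on line searches, and their quadratic convergence is proved asymptotically, without explicit constants.

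Our starting point is the paper of Li, Guan and Xu \cite{LGX}. They replace the variable $x^{[m]}$ of \cite{HLQZ} by $y=x^{[m-1]}$ and work with
\[
f(y)=\A\big(y^{[\frac1{m-1}]}\big)^{m-1}-b,\qquad E(y)=y^{[-1]}\circ f(y),
\]
and the regularization $E(y)+ty$. Their motivation is that $f$ is affine when the equation has no mixed terms, so that the Jacobian at the initial point then suffices to solve it. They also show that the largest solution increases with $b$. We ask how much of the affine case survives for a general tensor:

\begin{quote}
What kind of function of $b$ is the solution $y$? Does the Jacobian at the initial point still suffice, at a speed that does not depend on the tensor?
\end{quote}

We show that the largest solution is a complete Bernstein function of $b$ along every nonnegative direction (Theorem \ref{th:cbf}). Simply freezing the Jacobian in Newton's method can fail, but this theorem gives another way to use it, and the answer to the second question is yes. Each component of the solution has a continued fraction with nonnegative coefficients, obtained by solving linear systems with the initial Jacobian. The convergents are supersolutions and decrease to the largest solution (Theorem \ref{th:conv}). For $b\ge0$ with a positive solution, which is the case to which \cite{LGX} reduces the problem, we find the exact worst-case convergence factor (Theorems \ref{th:rate} and \ref{th:opt}). It depends on the initial relative error alone. We know of no earlier method for the M-Teq with a fixed matrix and such a rate, nor of globally monotone methods of arbitrary order.

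Summing the Taylor series of a homotopy path by Pad\'e approximants is an old idea. It underlies the asymptotic numerical method \cite{CDP} and the holomorphic embedding method for power flows \cite{Trias}, and our second iterate is the componentwise Halley step of \cite{CR}. The scalar theory of Stieltjes continued fractions is classical \cite[Chapter 5]{BGM}. Passing operator monotonicity from geometric means to a fixed point is an idea used for matrix power means in \cite{LP}. What we add is the corresponding structure of the M-Teq, the supersolution property of the convergents, and the sharp tensor-independent rate.

Section \ref{sec:prop} establishes the analytic properties of the solution. Section \ref{sec:method} presents the method and its convergence, and Section \ref{sec:opt} proves optimality. In Section \ref{sec:ext} we use the regularization of \cite{LGX} to approach the solution from below. Section \ref{sec:ex} contains examples.

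\section{Analytic Properties of M-Tensor Equations}\label{sec:prop}

After dividing (\ref{eq:teq}) by a positive number, we may suppose that $\A=\mathcal I-\B$. Put $q=m-1$ and, for $y\ge0$,
\[
H_i(y)=\sum_{i_2,\ldots,i_m}\B_{ii_2\ldots i_m}(y_{i_2}\cdots y_{i_m})^{1/q},\qquad g(y)=y-H(y).
\]
Then $f=g-b$. Each $H_i$ is a nonnegative combination of geometric means. Hence $H$ is continuous, order preserving, concave and homogeneous of degree one, and it is analytic for $y>0$. By Theorem \ref{th:known}, there is a vector $v>0$ with $g(v)>0$. From now on, solutions are expressed in the variable $y$.

The nonsingularity in the first lemma is \cite[Theorem 2.10]{LGX}. We include a short proof.

\begin{lemma}\label{lm:comp}
Let $w>0$ and $g(w)\ge0$. Then $g'(w)$ is a nonsingular M-matrix with $g'(w)^{-1}\ge I$. Moreover, $z\ge0$ and $g(z)\le g(w)$ imply $z\le w$.
\end{lemma}
\begin{proof}
The matrix $M=H'(w)\ge0$ satisfies $Mw=H(w)\le w$, so $\rho(M)\le1$. Suppose $\rho(M)=1$. Then there is $u\ge0$ with $Mu=u$, $u\le w$ and $S=\{i:u_i=w_i\}\ne\emptyset$. For $i\in S$,
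\[
w_i=(Mu)_i\le(Mw)_i\le w_i.
\]
Thus $H_i(w)=w_i$ and $M_{ij}=0$ for $j\notin S$, so $H_i$ involves only variables indexed by $S$. Scale $v$ so that $v_S\ge w_S$, with equality at some $i\in S$. Then $w_i=H_i(w)\le H_i(v)<v_i=w_i$, which is impossible.

Hence $g'(w)^{-1}=\sum_{j\ge0}M^j\ge I$. Concavity and homogeneity give $H(z)\le Mz$. Therefore $g'(w)z\le g(z)\le g(w)=g'(w)w$, and $z\le w$.
\end{proof}

In particular, when $b\ge0$ there is at most one positive solution, and it is the largest nonnegative solution. Let
\[
\D=\{a\in\R^n:\ g(z)\le a\text{ for some }z\ge0\}.
\]
The next lemma is essentially contained in \cite{Guo,LGW}.

\begin{lemma}\label{lm:Y}
For $a\in\D$, the set $\{z\ge0:g(z)\le a\}$ has a largest element $Y(a)$, and $g(Y(a))=a$. If $w^{(0)}>0$, $g(w^{(0)})\ge0$ and $g(w^{(0)})\ge a$, then the iterates $w^{(j+1)}=H(w^{(j)})+a$ decrease to $Y(a)$.
\end{lemma}
\begin{proof}
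Large multiples of $v$ are possible choices of $w^{(0)}$. Every $z$ in the set satisfies $z\le w^{(0)}$ by Lemma \ref{lm:comp}. Induction gives $z\le w^{(j+1)}\le w^{(j)}$, so the limit solves $g(y)=a$ and dominates every such $z$.
\end{proof}

Thus $\D$ is the set of constant terms for which a nonnegative solution exists, and $Y$ is order preserving. For $a\in\D$ and $r\ge0$ we also have
\begin{equation}\label{eq:cont}
\lim_{t\downarrow0}Y(a+tr)=Y(a),
\end{equation}
because the limit is a solution that is not smaller than $Y(a)$.

A function $h:(0,\infty)\to[0,\infty)$ is a \emph{complete Bernstein function} if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}h(t)\ge0$ for $\operatorname{Im}t>0$. We use three facts from \cite[Theorems 6.2 and 7.3, Corollary 7.6]{SSV}. First, these functions are exactly those of the form
\begin{equation}\label{eq:rep}
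h(t)=\alpha+\beta t+\int_{(0,\infty)}\frac{t\,d\nu(u)}{t+u},
\end{equation}
where $\alpha,\beta\ge0$ and $\nu$ is a nonnegative measure with $\int(1+u)^{-1}d\nu(u)<\infty$. Second, a positive $h$ is a complete Bernstein function if and only if $1/h$ is a Stieltjes function, that is,
\begin{equation}\label{eq:st}
\frac1{h(t)}=\frac\alpha t+\beta+\int_{(0,\infty)}\frac{d\nu(u)}{t+u}
\end{equation}
for some $\alpha,\beta,\nu$ of the same kind. Third, the class is a convex cone closed under finite pointwise limits. It is also closed under geometric means, since an average of arguments in $[0,\pi)$ lies in $[0,\pi)$.

The following theorem strengthens the monotonicity in \cite[Proposition 2.2]{LGX}.

\begin{theorem}\label{th:cbf}
Let $a\in\D$ and $r\ge0$. Then every component of $t\mapsto Y(a+tr)$ is a complete Bernstein function.
\end{theorem}
\begin{proof}
Scale $v$ so that $g(v)\ge a$ and $g(v)\ge r$. For $t>0$ put
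\[
w^{(0)}(t)=(1+t)v,\qquad w^{(j+1)}(t)=H(w^{(j)}(t))+a+tr.
\]
By Lemma \ref{lm:Y}, these vectors are nonnegative and converge to $Y(a+tr)$. Suppose that the components of $w^{(j)}$ are complete Bernstein functions, as they are for $j=0$. Then so are those of $H(w^{(j)})$. Adding $a_i+tr_i$ keeps the imaginary part nonnegative in the upper half-plane, and the sum is nonnegative for $t>0$. So the components of $w^{(j+1)}$ are complete Bernstein functions, and the claim follows by passing to the limit.
\end{proof}

\begin{remark}
No power larger than $m-1$ has this property. For $\A=\mathcal I$, $a=0$ and $r=\mathbf 1$ we have $x_i^p=t^{p/(m-1)}$, which is not concave if $p>m-1$. So the theorem holds for the variable of \cite{LGX} and fails for that of \cite{HLQZ}.
\end{remark}

For $\sigma>0$, let $\PP_\sigma$ be the set of functions $\phi(s)=h(\sigma-s)$, where $h$ is a nonzero complete Bernstein function. Its members are positive, nonincreasing and analytic on $(-\infty,\sigma)$. By restriction, $\PP_\sigma\subseteq\PP_{\sigma'}$ for $0<\sigma'<\sigma$.

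\begin{lemma}\label{lm:rules}
The class $\PP_\sigma$ has the following properties.
\begin{itemize}
\item[{\rm(i)}] It is closed under geometric means and under finite positive pointwise limits. If $\phi$ is a nonnegative combination of its members, $\alpha\in\R$ and $\beta\ge0$, then $\phi+\alpha-\beta s\in\PP_\sigma$ provided this function is positive on $[0,\sigma)$.
\item[{\rm(ii)}] We have $\phi\in\PP_\sigma$ if and only if, for some nonzero finite measure $\mu\ge0$,
\[
\frac1{\phi(s)}=\int_{[0,1/\sigma]}\frac{d\mu(\lambda)}{1-\lambda s}.
\]
\item[{\rm(iii)}] If $\phi\in\PP_\sigma$ is not constant, then $\phi'(0)<0$ and $s/(\phi(0)-\phi(s))\in\PP_\sigma$.
\item[{\rm(iv)}] If $\phi\in\PP_\sigma$ and $c>0$, then $1-cs/\phi(s)$ is strictly decreasing. It belongs to $\PP_\sigma$ provided it is positive on $[0,\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the definition and the facts above. For (ii), put $t=\sigma-s$ and $\lambda=1/(\sigma+u)$ in (\ref{eq:st}). The terms with $\alpha$ and $\beta$ become atoms at $1/\sigma$ and $0$. For (iii), formula (\ref{eq:rep}) shows that
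\[
\frac{h(\sigma)-h(t)}{\sigma-t}=\beta+\int\frac u{\sigma+u}\,\frac{d\nu(u)}{t+u}
\]
is a nonzero Stieltjes function of $t$. Part (iv) follows from (ii), since $s/(1-\lambda s)$ is strictly increasing for $s<\sigma$ and maps the upper half-plane into itself.
\end{proof}

\section{A Continued Fraction Method for M-Tensor Equation (\ref{eq:teq})}\label{sec:method}

We first recall the scalar construction. Let $\phi$ be analytic at $0$ with $\phi(0)>0$. Put $\phi_0=\phi/\phi(0)$ and, for $j\ge1$,
\[
c_j=-\phi_{j-1}'(0),\qquad
\phi_j(s)=\begin{cases}c_js/(1-\phi_{j-1}(s)),&c_j\ne0,\\ 1,&c_j=0.\end{cases}
\]
The numbers $c_1,\ldots,c_k$ depend only on the Taylor coefficients of $\phi$ of order at most $k$. Once one of them vanishes, all later ones do. For fixed $k$, define the tails
\begin{equation}\label{eq:tails}
\omega_k=1,\qquad \omega_{j-1}(s)=1-\frac{c_js}{\omega_j(s)},\quad j=k,\ldots,1.
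\end{equation}
The $k$th convergent of $\phi$ is
\[
[\phi]_k(s)=\phi(0)\,\omega_0(s)
=\phi(0)\left(1-\cfrac{c_1s}{1-\cfrac{c_2s}{\ddots\ -\cfrac{c_{k-1}s}{1-c_ks}}}\right).
\]
Convergents of vector functions are taken componentwise. The next lemma is classical in substance, and we prove it in the form that we need. Here $T_k$ is the Chebyshev polynomial of degree $k$.

\begin{lemma}\label{lm:cf}
Let $\phi\in\PP_\sigma$ and $k\ge0$.
\begin{itemize}
\item[{\rm(i)}] All $c_j$ are nonnegative, all tails lie in $\PP_\sigma$, and $[\phi]_k-\phi=O(s^{k+1})$.
\item[{\rm(ii)}] On $[0,\sigma)$ we have $\phi\le[\phi]_{k+1}\le[\phi]_k$. Moreover, $\psi\le[\phi]_k$ there for every $\psi\in\PP_\sigma$ with $\psi-\phi=O(s^{k+1})$.
\item[{\rm(iii)}] For $0<s<\sigma$ we have $1-\phi(s)/[\phi]_k(s)\le T_{k+1}\big(\sqrt{\sigma/s}\,\big)^{-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{lm:rules} (iii), $c_j\ge0$, $\phi_j\in\PP_\sigma$ and $\phi_{j-1}=1-c_js/\phi_j$ for all $j$. For $s\in[0,\sigma)$ we have
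\[
0<\phi_k(s)\le1-c_{k+1}s\le1.
\]
The recursion (\ref{eq:tails}), started from these three values, produces $\phi$, $[\phi]_{k+1}$ and $[\phi]_k$, each divided by $\phi(0)$. Each of its steps is nondecreasing on $(0,\infty)$. This proves the first claim of (ii) and shows that $\omega_j\ge\phi_j>0$ on $[0,\sigma)$. Backward induction and Lemma \ref{lm:rules} (iv) now give $\omega_j\in\PP_\sigma$ and $\omega_j-\phi_j=O(s^{k+1-j})$, which proves (i). The second claim of (ii) holds because $\psi\le[\psi]_k=[\phi]_k$.

For (iii), let $\mu$ and $\mu_k$ represent $\phi$ and $[\phi]_k$ as in Lemma \ref{lm:rules} (ii). Their moments agree up to order $k$. Put $\epsilon=T_{k+1}(\sqrt{\sigma/s})^{-2}$ and $P(\lambda)=\epsilon\,T_{k+1}(\sqrt{\sigma\lambda})^2$. This polynomial has degree $k+1$, satisfies $P(1/s)=1$, and takes values in $[0,\epsilon]$ on $[0,1/\sigma]$. So $(1-P(\lambda))/(1-\lambda s)$ is a polynomial of degree $k$, and
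\[
\frac1{[\phi]_k(s)}\ge\int\frac{1-P(\lambda)}{1-\lambda s}\,d\mu_k
=\int\frac{1-P(\lambda)}{1-\lambda s}\,d\mu\ge\frac{1-\epsilon}{\phi(s)}.\qedhere
\]
\end{proof}

We return to the M-Teq, with an arbitrary $b\in\R^n$.

\begin{assumption}\label{ass}
The initial point satisfies $\yo>0$, $g(\yo)\ge0$ and $f(\yo)\ge0$.
\end{assumption}

Every large multiple of $v$ qualifies. Put $r=f(\yo)$ and $J=f'(\yo)$. By Lemma \ref{lm:comp} and the implicit function theorem, the equation
\begin{equation}\label{eq:path}
f(y(s))=(1-s)r,\qquad y(0)=\yo,
\end{equation}
has a unique analytic solution $y(s)=\yo+\sum_{k\ge1}d^{(k)}s^k$ near $0$. Comparing coefficients gives
\begin{equation}\label{eq:dk}
Jd^{(1)}=-r,\qquad
Jd^{(k)}=\operatorname{coef}_{s^k}H\Big(\yo+\sum_{j=1}^{k-1}d^{(j)}s^j\Big),\quad k\ge2.
\end{equation}
The method evaluates the convergents of this path at $s=1$.

\begin{algorithm}\label{alg} ({\bf Continued Fraction Method})
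\begin{itemize}
\item[] {\bf Initial.} Take $\yo$ as in Assumption \ref{ass}, factorize $J$, and set $k=1$.
\item[] {\bf Step 1.} Compute $d^{(k)}$ from (\ref{eq:dk}).
\item[] {\bf Step 2.} For each component $y_i(s)$, compute $c_k$ and run (\ref{eq:tails}) at $s=1$. If $\omega_j(1)\le0$ for some $j\ge1$, or if $\omega_0(1)<0$, stop and report that there is no nonnegative solution.
\item[] {\bf Step 3.} Set $y^{(k)}=[y]_k(1)$, increase $k$ by one, and return to Step 1.
\end{itemize}
\end{algorithm}

The first iterate is Newton's, $y^{(1)}=\yo-J^{-1}r$. When $f$ is affine, $c_2=0$ and the fraction ends there. If $\B$ has $L$ nonzero entries and the series of partial products are stored, iteration $k$ costs two triangular solves and $O(km(L+n))$ further operations.

The link with Section \ref{sec:prop} is the following lemma.

\begin{lemma}\label{lm:path}
Let Assumption {\rm\ref{ass}} hold, and let $\sigma>0$ satisfy $b+(1-\sigma)r\in\D$. Then the path {\rm(\ref{eq:path})} extends to $s<\sigma$ as $y(s)=Y(b+(1-s)r)$, and its components belong to $\PP_\sigma$.
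\end{lemma}
\begin{proof}
Lemma \ref{lm:comp} gives $Y(b+r)=Y(g(\yo))=\yo>0$. Theorem \ref{th:cbf}, with $a=b+(1-\sigma)r$ and $t=\sigma-s$, therefore places the components of $Y(b+(1-s)r)$ in $\PP_\sigma$. This function is analytic at $0$ and satisfies (\ref{eq:path}).
\end{proof}

\begin{theorem}\label{th:conv}
Let Assumption {\rm\ref{ass}} hold.
\begin{itemize}
\item[{\rm(i)}] If the M-Teq has a nonnegative solution, then Algorithm {\rm\ref{alg}} never stops in Step 2. Its iterates satisfy $f(y^{(k)})\ge0$ and decrease to the largest nonnegative solution $y^*$.
\item[{\rm(ii)}] Otherwise, the algorithm stops after finitely many iterations.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Lemma \ref{lm:path} applies with $\sigma=1$. Fix a component and $1\le j\le k$. If $c_j=0$, then $\omega_j\equiv1$. If $c_j>0$, the positivity of $\omega_{j-1}$ gives $\omega_j(s)>c_js$ on $[0,1)$, so $\omega_j$ has a positive limit at $1$. Thus (\ref{eq:tails}) is valid at $s=1$ by continuity, with positive denominators and $\omega_0(1)\ge0$.

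Letting $s\uparrow1$ in Lemma \ref{lm:cf} (ii) and using (\ref{eq:cont}), we get $y^*\le y^{(k+1)}\le y^{(k)}$. For $0<s<1$ we have $y^{(k)}\le[y]_k(s)$, and the right side tends to $y(s)$ by Lemma \ref{lm:cf} (iii). Hence $\lim_ky^{(k)}\le y(s)$ for all such $s$, and the limit is $y^*$.

To determine the sign of the residual, consider
\[
\psi(s)=H\big([y]_k(s)\big)+b+(1-s)r.
\]
On $[0,1)$ we have $\psi(s)\ge H(y(s))+b+(1-s)r=y(s)>0$. So the components of $\psi$ lie in $\PP_1$ by Lemma \ref{lm:rules} (i). Since $[y]_k-y=O(s^{k+1})$, we also have $\psi-y=O(s^{k+1})$. Lemma \ref{lm:cf} (ii) now yields $\psi\le[y]_k$ on $[0,1)$. As $s\uparrow1$, this becomes $H(y^{(k)})+b\le y^{(k)}$.

(ii) The path is positive near $0$, so Lemma \ref{lm:path} applies with some small $\sigma>0$. Hence $c_j\ge0$ and $[y]_k-y=O(s^{k+1})$. Suppose that the algorithm never stops, and fix $i$ and $k$. If $\omega_j\in\PP_1$, then $\omega_{j-1}$ is either identically one or strictly decreasing with $\omega_{j-1}(1)\ge0$. In both cases $\omega_{j-1}\in\PP_1$, by Lemma \ref{lm:rules} (iv). Thus $[y_i]_k\in\PP_1$.

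The measure on $[0,1]$ representing $[y_i]_k$ has the Taylor coefficients of $1/y_i$ as its moments up to order $k$. A weak limit point of these measures, as $k\to\infty$, represents a function $\hat y_i\in\PP_1$ with the same Taylor series as $y_i$. By analyticity, $f(\hat y(s))=(1-s)r$ throughout $[0,1)$. The monotone limit of $\hat y(s)$ as $s\uparrow1$ is then a nonnegative solution, contrary to the hypothesis.
\end{proof}

By Lemma \ref{lm:cf} (iii), the rate depends on how far the path continues beyond $s=1$. If $b$ has zero elements, the constant term $b+(1-s)r$ may leave the nonnegative orthant at once. The next lemma shows that the path nevertheless continues for a distance that does not depend on the tensor.

\begin{lemma}\label{lm:radius}
Let $b\ge0$, and suppose that the M-Teq has a positive solution $y^*$. Let Assumption {\rm\ref{ass}} hold, and let $\yo\le Ky^*$ with $K>1$. Then
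\[
b-\frac r{\mathrm eK\ln K}\in\D.
\]
\end{lemma}
\begin{proof}
Put $G=H+b$ and $\theta=1/\ln K$, and define $z_i=(y_i^*)^{1+\theta}(\yo_i)^{-\theta}$. Each $G_i$ is a sum of monomials with nonnegative coefficients, and $y_j^*=z_j^{1/(1+\theta)}(\yo_j)^{\theta/(1+\theta)}$ for all $j$. H\"older's inequality gives
\[
0<y_i^*=G_i(y^*)\le G_i(z)^{\frac1{1+\theta}}\,G_i(\yo)^{\frac\theta{1+\theta}}.
\]
In particular, $G_i(\yo)=\yo_i-r_i$ is positive. Rearranging and using $(1-u)^{-\theta}\ge1+\theta u$ for $0\le u<1$, we obtain
\[
G_i(z)\ge z_i\Big(1-\frac{r_i}{\yo_i}\Big)^{-\theta}\ge z_i+\theta\,\frac{z_i}{\yo_i}\,r_i.
\]
Since $z_i/\yo_i\ge K^{-1-\theta}=1/(\mathrm eK)$, it follows that $g(z)\le b-r/(\mathrm eK\ln K)$.
\end{proof}

\begin{theorem}\label{th:rate}
Under the conditions of Lemma {\rm\ref{lm:radius}}, the iterates of Algorithm {\rm\ref{alg}} satisfy, for all $i$ and $k$,
\[
0\le1-\frac{y_i^*}{y_i^{(k)}}\le\frac{4\gamma^{k+1}}{(1+\gamma^{k+1})^2},\qquad
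\gamma=\gamma(K)=\frac{\sqrt{1+\mathrm eK\ln K}-1}{\sqrt{1+\mathrm eK\ln K}+1}.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lm:path} and \ref{lm:radius}, the components of the path lie in $\PP_\sigma$ with
\begin{equation}\label{eq:sigma}
\sigma=1+\frac1{\mathrm eK\ln K}=\frac{(1+\gamma)^2}{4\gamma}.
\end{equation}
As $\sqrt\sigma=(\gamma^{1/2}+\gamma^{-1/2})/2$, we have $T_{k+1}(\sqrt\sigma)^{-2}=4\gamma^{k+1}/(1+\gamma^{k+1})^2$. Apply Lemma \ref{lm:cf} at $s=1$.
\end{proof}

In this setting $y^{(k)}$ again satisfies Assumption \ref{ass}, by Theorem \ref{th:conv}. So the method can be restarted.

\begin{corollary}\label{co:restart}
Let the conditions of Lemma {\rm\ref{lm:radius}} hold, fix $k\ge1$, and restart Algorithm {\rm\ref{alg}} from $y^{(k)}$ after every $k$ iterations. Then the restart points $u^{(j)}$ decrease to $y^*$ with order at least $k+1$. More precisely, $\varepsilon_j=\max_i(1-y_i^*/u_i^{(j)})$ satisfies
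\[
\varepsilon_{j+1}\le4\varepsilon_j^{k+1}\qquad\text{whenever }\varepsilon_j\le1/6.
\]
\end{corollary}
\begin{proof}
Theorem \ref{th:conv} and Lemma \ref{lm:comp} give
\[
y^*\le u^{(j+1)}\le u^{(j)}-f'(u^{(j)})^{-1}f(u^{(j)})\le u^{(j)}-f(u^{(j)}).
\]
So the sequence decreases, $f(u^{(j)})\to0$, and the limit is $y^*$. If $\varepsilon_j>0$, apply Theorem \ref{th:rate} with $K=1/(1-\varepsilon_j)$. Since $\ln K\le K\varepsilon_j$, we have $\gamma\le\mathrm eK\ln K/4\le\mathrm eK^2\varepsilon_j/4$. This is at most $\varepsilon_j$ when $K\le6/5$.
\end{proof}

\section{Optimality of the Convergence Factor}\label{sec:opt}

In this section we show that $\gamma(K)$ cannot be replaced by a smaller number for any fixed order $m\ge3$. This applies to Algorithm \ref{alg} and to every other rule that forms its $k$th approximation from the data
\begin{equation}\label{eq:data}
b,\quad\yo,\quad f(\yo),\quad f'(\yo),\quad d^{(1)},\ldots,d^{(k)}.
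\end{equation}

\begin{theorem}\label{th:opt}
Let $m\ge3$, $K>1$ and $0<\tilde\gamma<\gamma(K)$. For infinitely many $k$, there are two M-Teqs of order $m$ that satisfy the conditions of Lemma {\rm\ref{lm:radius}} and have the same data {\rm(\ref{eq:data})}, while the last components of their positive solutions lie in $[1/K,1]$ and differ by at least $\tilde\gamma^k$.
\end{theorem}

Thus any such rule has relative error at least $\tilde\gamma^k/2$ on one of the two equations.

\begin{proof}
We first show that Lemma \ref{lm:radius} is sharp. For $N\ge2$, consider
\begin{equation}\label{eq:chain}
x_1^q=1,\qquad x_j^q-x_{j-1}x_N^{q-1}=0,\quad j=2,\ldots,N.
\end{equation}
An eigenvector of the corresponding tensor $\B$ with a nonzero eigenvalue would have $x_1=0$, then $x_2=0$, and so on. Hence $\rho(\B)=0$, and (\ref{eq:chain}) is an M-Teq with $y^*=\mathbf 1$.

Put $\delta=q^{1-N}$, and take $\yo_j=K^{1-q^{1-j}}$ for $j<N$ and $\yo_N=K$. The only nonzero component of $r$ is $r_N=K-K^{1-\delta}$. Along the path, $y_1=1$, $y_j=y_N^{1-q^{1-j}}$ for $1<j<N$, and $y_N(s)$ is the largest root of
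\[
u-u^{1-\delta}=(1-s)r_N.
\]
The left side is strictly convex. Its minimum is $-\delta(1-\delta)^{1/\delta-1}$, attained at $\bar u=(1-\delta)^{1/\delta}\in(0,1)$. So the path is analytic for $s<\sigma_N$, where
\[
\sigma_N=1+\frac{\delta(1-\delta)^{1/\delta-1}}{K-K^{1-\delta}},
\]
and $y_N(s)\to\bar u$ and $y_N'(s)\to-\infty$ as $s\uparrow\sigma_N$. As $N\to\infty$, $\sigma_N$ tends to the number in (\ref{eq:sigma}). We fix $N$ such that
\[
\sigma_N<\tilde\sigma:=(1+\tilde\gamma)^2/(4\tilde\gamma).
\]

Next, let
\[
\chi(u)=\frac{u+q-1}q-u^{1/q},\qquad\psi(s)=\chi\big(y_N(s)/K\big).
\]
Because $q\ge2$ and $\bar u/K<1$, we have $\chi'(\bar u/K)\ne0$. So $\psi$ is analytic for $s<\sigma_N$, and $\psi'$ is unbounded near $\sigma_N$. Let $\Delta_k$ be the uniform distance on $[0,1]$ from $\psi$ to the polynomials of degree at most $k$. If $\Delta_k\le\tilde\gamma^k$ for all large $k$, then Bernstein's theorem \cite[Chapter 7]{DL} extends $\psi$ holomorphically to the interior of the ellipse with foci $0,1$ that passes through $\tilde\sigma$. This region contains $\sigma_N$, which is impossible. Hence $\Delta_k>\tilde\gamma^k$ for infinitely many $k$.

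Fix such a $k$. By Chebyshev's alternation theorem, the error of the best approximation equals $\pm\Delta_k$ with alternating signs at $k+2$ points $\tau_l\in[0,1]$. The weights of the divided difference on these points also alternate in sign. After normalization, they satisfy
\begin{equation}\label{eq:w}
\sum_l|w_l|=1,\qquad\sum_lw_l\tau_l^j=0\quad(0\le j\le k),\qquad\sum_lw_l\psi(\tau_l)=\Delta_k.
\end{equation}

Take $k+2$ independent copies of (\ref{eq:chain}), each with the initial point above, and replace the constant term $b$ of copy $l$ by $b+(1-\tau_l)r\ge0$. This copy has initial residual $\tau_lr$, path $y(\tau_ls)$ and positive solution $y(\tau_l)\ge\mathbf 1$. Let $\xi_l$ be its last $y$-variable divided by $K$, and let $\eta_l$ be its first $y$-variable. The means
\[
A_l=\frac{\xi_l+(q-1)\eta_l}q,\qquad\Gamma_l=\big(\xi_l\eta_l^{q-1}\big)^{1/q}
\]
are forms of degree $q$ in $x$ with nonnegative coefficients. Append one more $y$-variable $\zeta$, with initial value $1$, and the equation
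\[
\zeta-\sum_{w_l>0}|w_l|A_l-\sum_{w_l<0}|w_l|\Gamma_l=0.
\]
This is the first system. The second is obtained by exchanging $A_l$ and $\Gamma_l$ for all $l$.

Both systems have $\rho(\B)=0$, by the argument used for (\ref{eq:chain}). At the initial point $\xi_l=\eta_l=1$, where $A_l$ and $\Gamma_l$ equal $1$ and have the same gradient. Thus the last residual is zero, and the two Jacobians coincide. At the solution $\eta_l=1$ and $\xi_l\in[1/K,1]$, so $\zeta\in[1/K,1]$. The conditions of Lemma \ref{lm:radius} therefore hold. The two paths differ only in their last component, by
\[
\sum_lw_l\psi(\tau_ls).
\]
By (\ref{eq:w}), this difference is $O(s^{k+1})$ and equals $\Delta_k$ at $s=1$.
\end{proof}

\section{An Extension}\label{sec:ext}

Assumption \ref{ass} is easy to meet when a vector $v$ is known, as for strictly diagonally dominant tensors. For $b>0$ we can do without it. In this section we suppose instead that
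\begin{equation}\label{eq:below}
b>0,\qquad\yo>0,\qquad f(\yo)\le0.
\end{equation}
Every vector with $0<\yo\le b$ qualifies. Lemma \ref{lm:comp} shows that $\yo\le y^*$, where $y^*$ is the positive solution.

The matrix $f'(\yo)$ need not be an M-matrix now. We therefore follow a weighted form of the regularization $E(y)+ty$ of \cite{LGX}. With $p=-(\yo)^{[-2]}\circ f(\yo)\ge0$ and $G=H+b$, consider
\begin{equation}\label{eq:reg}
E(y)+(1-s)\,p\circ y=0,\quad\text{that is,}\quad y+(1-s)\,p\circ y^{[2]}=G(y).
\end{equation}
The point $\yo$ solves this equation at $s=0$. There the Jacobian of the second form is
\[
\hat J=f'(\yo)-2\operatorname{diag}\big(E(\yo)\big),
\]
which differs from the Newton matrix of \cite[Section 3]{LGX} only by the factor $2$. It is a Z-matrix with $\hat J\yo=b-f(\yo)>0$, and hence a nonsingular M-matrix. So (\ref{eq:reg}) defines an analytic path $y(s)$ through $\yo$, whose Taylor coefficients are found by solving linear systems with $\hat J$. We expand its componentwise reciprocal and set
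\[
z_i^{(k)}=\frac1{[1/y_i]_k(1)}.
\]

\begin{theorem}\label{th:below}
Let {\rm(\ref{eq:below})} hold and put $\varepsilon=\max_i(1-\yo_i/y_i^*)<1$. Then the vectors $z^{(k)}$ are well defined, increase from $z^{(0)}=\yo$ to $y^*$, and satisfy
\[
f(z^{(k)})\le0,\qquad1-\frac{z_i^{(k)}}{y_i^*}\le\frac{4\varepsilon^{k+1}}{(1+\varepsilon^{k+1})^2}.
\]
For fixed $k\ge1$, restarting from $z^{(k)}$ gives a sequence that increases to $y^*$ with order at least $k+1$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon>0$. Put $\bar y=y^*+(y^*-\yo)/\varepsilon$ and $\eta=(1-\varepsilon)^2/(4\varepsilon)$. Then $y^*\le\bar y\le2y^*\le2\yo/(1-\varepsilon)$. Since $f$ is convex and $y^*=(\varepsilon\bar y+\yo)/(1+\varepsilon)$,
\begin{equation}\label{eq:ybar}
f(\bar y)\ge-f(\yo)/\varepsilon\ge\eta\,p\circ\bar y^{[2]}.
\end{equation}
Let $\sigma=1+\eta=(1+\varepsilon)^2/(4\varepsilon)$. For $s<\sigma$, write $t=1-s>-\eta$ and define
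\[
\Phi_i(w,s)=\frac{2G_i(w)}{1+\sqrt{1+4tp_iG_i(w)}}.
\]
This is the smallest positive root $u$ of $u+tp_iu^2=G_i(w)$, and it increases with $G_i(w)$.

If $0\le w\le\bar y$, then (\ref{eq:ybar}) gives $G_i(w)\le\bar y_i-\eta p_i\bar y_i^2$. Hence $4\eta p_iG_i(w)\le1$, and the radicand is positive. Also $\bar y_i+tp_i\bar y_i^2\ge G_i(w)$, so $\Phi(w,s)\le\bar y$. The iterates $w^{(0)}=0$, $w^{(j+1)}(s)=\Phi(w^{(j)}(s),s)$ therefore increase to a positive fixed point $w(s)\le\bar y$, which solves (\ref{eq:reg}).

We claim that $1/w_i\in\PP_\sigma$. With $h=1/(2G_i(w^{(j)}))$ we have
\begin{equation}\label{eq:h}
1/w_i^{(j+1)}=h+\sqrt{h\,\big(h+2(1-s)p_i\big)}.
\end{equation}
For $j=0$, $h$ is a positive constant. If $j\ge1$ and all $1/w_l^{(j)}$ lie in $\PP_\sigma$, then so does $h$. Indeed, by Lemma \ref{lm:rules} (i) and (ii), reciprocals of members of $\PP_\sigma$ are closed under geometric means and positive combinations. The factor $h+2(1-s)p_i$ is positive because the radicand above is. Lemma \ref{lm:rules} (i) now puts (\ref{eq:h}) in $\PP_\sigma$, and the claim follows in the limit.

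For $t\ge0$, equation (\ref{eq:reg}) has at most one positive solution. Otherwise there would be two, $u$ and $u'$, with $\lambda=\max_lu_l/u_l'=u_i/u_i'>1$, and
\[
G_i(u)=u_i+tp_iu_i^2\ge\lambda G_i(u')>G_i(\lambda u')\ge G_i(u).
\]
So $w(0)=\yo$, $w(1)=y^*$, and $w$ is the path $y$. Lemma \ref{lm:cf}, applied to $1/y_i$ at $s=1$, gives the monotonicity and the error bound, as in Theorem \ref{th:rate}.

For the residual, put $\tilde w_i=1/[1/y_i]_k$ and $\hat w(s)=\Phi(\tilde w(s),s)$ for $s<1$. The argument for (\ref{eq:h}) shows that $1/\hat w_i\in\PP_1$. Since the path is a fixed point of $\Phi$, we have $1/\hat w_i-1/y_i=O(s^{k+1})$. Lemma \ref{lm:cf} (ii) gives $\hat w\ge\tilde w$ on $[0,1)$. Letting $s\uparrow1$, we obtain $G(z^{(k)})\ge z^{(k)}$.

Finally, $d=y'(0)$ solves $\hat Jd=-f(\yo)$, so $d\ge0$ and $\hat J_{ii}d_i\ge-f_i(\yo)$. Consequently,
\[
z_i^{(k)}\ge z_i^{(1)}=\frac{\yo_i}{1-d_i/\yo_i}\ge\yo_i+d_i\ge\yo_i+\frac{|f_i(\yo)|}{1+2|E_i(\yo)|}.
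\]
The restart points increase inside a compact box of positive vectors, on which $E$ is bounded. Their residuals therefore tend to zero, and their limit is $y^*$. The order follows from the error bound.
\end{proof}

\section{Examples}\label{sec:ex}

All results above concern exact arithmetic, and we report no floating-point experiments. Computing continued fraction coefficients from Taylor coefficients is in general ill-conditioned for large $k$, which is a reason to restart in practice. The following examples can be checked by hand.

\medskip
{\bf Example 1.} The equations $x_1^2=1$, $x_2^2-x_1x_2=0$ have the nonnegative solutions $(1,0)^T$ and $(1,1)^T$. From $\yo=(1,4)^T$ the path is
\[
y_1(s)=1,\qquad y_2(s)=\tfrac52-2s+\tfrac12\sqrt{9-8s}.
\]
Its second component has $c_1,\ldots,c_4=\frac23,\frac1{18},\frac7{18},\frac8{63}$. The first four iterates are $\frac43,\frac{20}{17},\frac{16}{15},\frac{256}{247}$, and they decrease toward the larger solution.

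\medskip
{\bf Example 2.} The equations $x_1^3=1$, $x_2^3-x_1x_2^2=48$ have the positive solution $x^*=(1,4)^T$. The point $\yo=(9^3,10^3)^T$ satisfies Assumption \ref{ass}, so Algorithm \ref{alg} converges. The Jacobian is triangular, and $\partial f_2/\partial y_2=1-2x_1/(3x_2)$ equals $2/5$ at $\yo$ and $5/6$ at $y^*$. The frozen Newton iteration $y\mapsto y-J^{-1}f(y)$ thus has the eigenvalue $-13/12$ at $y^*$, which is an unstable fixed point.

\medskip
{\bf Example 3.} Take (\ref{eq:chain}) with $m\ge3$ and the initial point of Section \ref{sec:opt} for $K=2$. The majorization matrix $(a_{ij\ldots j})$ is the identity, so the basic splitting iteration of \cite{Guo,LGW,LLV} is $y\mapsto H(y)+b$. This iteration keeps $y_1=1$ and acts on $\ln y$ by a nonnegative matrix $M$ with $M\ln\yo\ge(1-\delta)\ln\yo$. After $k$ steps it still has
\[
\ln y_N\ge\big(1-(m-1)^{1-N}\big)^k\ln2,
\]
so the number of steps it needs is exponential in $N$. In contrast, $\gamma(2)<0.372$, and Theorem \ref{th:rate} guarantees a relative error below $10^{-10}$ after $24$ iterations of Algorithm \ref{alg}, for every $m$ and $N$.

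\begin{thebibliography}{99}
\bibitem{BGM} G. A. Baker, Jr. and P. Graves-Morris, \emph{Pad\'e Approximants}, 2nd ed., Cambridge University Press, 1996.
\bibitem{CDP} B. Cochelin, N. Damil and M. Potier-Ferry, Asymptotic-numerical methods and Pad\'e approximants for non-linear elastic structures, \emph{Int. J. Numer. Methods Eng.} 37 (1994).
\bibitem{CR} A. Cuyt and L. B. Rall, Computational implementation of the multivariate Halley method for solving nonlinear systems of equations, \emph{ACM Trans. Math. Software} 11 (1985).
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\bibitem{DQW} W. Ding, L. Qi and Y. Wei, M-tensors and nonsingular M-tensors, \emph{Linear Algebra Appl.} 439 (2013).
\bibitem{DW} W. Ding and Y. Wei, Solving multi-linear systems with M-tensors, \emph{J. Sci. Comput.} 68 (2016).
\bibitem{Guo} C.-H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, arXiv:2210.15171.
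\bibitem{Han} L. Han, A homotopy method for solving multilinear systems with M-tensors, \emph{Appl. Math. Lett.} 69 (2017).
\bibitem{HLQZ} H. He, C. Ling, L. Qi and G. Zhou, A globally and quadratically convergent algorithm for solving multilinear systems with M-tensors, \emph{J. Sci. Comput.} 76 (2018).
\bibitem{LGW} D.-H. Li, H.-B. Guan and X.-Z. Wang, Finding a nonnegative solution to an M-tensor equation, arXiv:1811.11343.
\bibitem{LGX} D.-H. Li, H.-B. Guan and J.-F. Xu, Inexact Newton method for M-tensor equations, arXiv:2007.13324.
\bibitem{LXG} D.-H. Li, J.-F. Xu and H.-B. Guan, Newton's method for M-tensor equations, arXiv:2101.11140.
\bibitem{LP} Y. Lim and M. P\'alfia, Matrix power means and the Karcher mean, \emph{J. Funct. Anal.} 262 (2012).
\bibitem{LLV} D. Liu, W. Li and S.-W. Vong, The tensor splitting with application to solve multi-linear systems, \emph{J. Comput. Appl. Math.} 330 (2018).
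\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.
\bibitem{Trias} A. Trias, HELM: The holomorphic embedding load-flow method. Foundations and implementations, \emph{Found. Trends Electr. Energy Syst.} 3 (2018).
\end{thebibliography}

\end{document}
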